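\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\nn}{\overline n}

\begin{document}

\title{The number of trade robust games with a fixed number of types: bounds, consequences for weightedness and open problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game with at most two types of players is weighted as soon as it is $2$-trade robust. We show that with five or more types this fails for almost all games that pass the test, whatever fixed length of trades is tested. Fix $t\ge3$ and $k\ge2$. There are $\Omega(n^{t^2-t+3\cdot2^{t-3}})$ games with $n$ players and $t$ types that are $k$-trade robust, but only $O(n^{t^2+t-1})$ weighted ones. So for $t\ge5$ the proportion of weighted games among them tends to zero. For $k=2$ this already happens at $t=4$. The exponential growth of the exponent is correct: if $k$ is large in terms of $t$, there are $O(n^{t^22^t})$ such games. For three types, $\Omega(n^{11})$ games are $2$-trade robust but not $3$-trade robust, which is at least a constant multiple of the number of weighted games.
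\end{abstract}

\section{Introduction}

The characterization of threshold functions by exchanges among true vectors dates from the work of Elgot~\cite{Elg} and Chow~\cite{Cho}. Taylor and Zwicker~\cite{TZ92,TZ99} put it in the language of voting: a simple game is weighted if and only if no list of winning coalitions can be made losing by trading players. If this is required only for lists of at most $k$ coalitions, the game is called $k$-trade robust.

As an example, take a committee with three members of weight $5$, three of weight $4$ and five of weight $3$. A proposal passes if its supporters weigh more than $15$ and fails if they weigh less. A tie occurs for exactly four compositions of the supporters: $(3,0,0)$, $(0,3,1)$, $(0,0,5)$ and $(1,1,2)$. Let the first three win and the last one lose. This game is $2$-trade robust. It is not weighted, since the first three vectors add up to three times the fourth.

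No fixed $k$ suffices for all games~\cite{TZ95,GS}, and Han~\cite{Han} recently showed that trades of length $n^{(1/2+o(1))n}$ may be needed for $n$ players. Freixas, Freixas and Kurz~\cite{FFK} examined what happens when the number $t$ of types of equivalent players is small. For $t=2$ they proved, as conjectured in~\cite{FM}, that a complete game is weighted if it is $2$-invariant trade robust, a weaker condition than $2$-trade robustness. Related planar results are in~\cite{KNT}. For $t=3$ they found games that are $2$-trade robust but not $3$-trade robust, and our committee is one of the four smallest. They gave a family of order $n^3$ such games. Their enumeration, with $756$ such games against $2\,852\,050$ weighted ones at $n=17$, suggested to them that the exceptions grow slowly. Approximate weighted representations of games with large classes of players are studied in~\cite{EH}.

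These results leave room for a natural extension of the theorem on two types: for fixed $t$, a short trade test might be right for almost every game that passes it. Examples of non-weighted games cannot decide this. One has to count them, and we know of no earlier lower bound that reaches the number of weighted games.

Let $wg(n,t)$ and $tr_k(n,t)$ be the numbers of weighted and of $k$-trade robust games with $n$ players and exactly $t$ types, up to isomorphism. A classical argument gives $wg(n,t)=O(n^{t^2+t-1})$. Our main result, Theorem~\ref{T:main}, is that for fixed $t\ge3$ and $k\ge2$
\[
tr_k(n,t)=\Omega\bigl(n^{t^2-t+3\cdot2^{t-3}}\bigr)
\qquad\text{and}\qquad
tr_2(n,t)=\Omega\bigl(n^{t^2-t+2^{t-1}}\bigr).
\]
Hence almost no $k$-trade robust game is weighted if $t\ge5$, or if $k=2$ and $t\ge4$. For $t=3$, $k=2$, and for $t=4$ with any $k\ge2$, at least a positive proportion are not weighted (Theorem~\ref{T:small}). In the other direction, $tr_k(n,t)$ is bounded by a polynomial in $n$ for every $k\ge2$, of degree at most $t^22^t$ once $k$ is large in terms of $t$ (Theorem~\ref{T:upper}). For such $k$ the exponent is therefore $2^{t+O(\log t)}$, while for weighted games it is at most quadratic.

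The paper is organized as follows. Section~2 contains the terminology and the known results that we use. In Section~3 we construct simplices whose lattice points satisfy no short additive relation, and in Section~4 we place them among the coalition types. Sections~5 and~6 contain the lower bounds and Section~7 the upper bounds. Open problems follow in Section~8 and a conclusion in Section~9.

\section{Terminology and some known results}

A \emph{simple game} on a set $N$ of $n$ players is a family of \emph{winning} coalitions that is closed under supersets, contains $N$ and does not contain $\emptyset$. The other coalitions are \emph{losing}. The game is \emph{weighted} if there are nonnegative weights and a quota such that a coalition wins exactly when its weight reaches the quota. Two players are \emph{equivalent} if interchanging them preserves the game. The equivalence classes are the \emph{types} of players.

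Let the classes be $N_1,\dots,N_t$, with sizes $\nn=(n_1,\dots,n_t)$. Whether a coalition $S$ wins depends only on its \emph{coalition type} $(|S\cap N_1|,\dots,|S\cap N_t|)$, a point of the box
\[
\Lambda(\nn)=\{x\in\ZZ^t:0\le x_i\le n_i\text{ for all }i\}.
\]
Conversely, a monotone partition of $\Lambda(\nn)$ into nonempty sets of winning and losing vectors defines a simple game. We call it a \emph{labelled game}. It has exactly $t$ types provided that, for all $i\ne j$, there are two vectors $x$ and $x+e_i-e_j$ in the box with different status. Here $e_i$ is the $i$th unit vector. An isomorphism class of games with $t$ types comes from at most $t!$ labelled games, so it suffices to count these.

Given a partition of a box into sets $W$ and $L$, a \emph{trade of length $j\ge1$} is an equation
\[
x^1+\dots+x^j=z^1+\dots+z^j,\qquad x^i\in W,\quad z^i\in L,
\]
with repetitions allowed. The partition is \emph{$k$-trade robust} if it has no trade of length at most $k$. For games this agrees with the usual definition by coalitions~\cite[Section~4.1]{FFK}. Weighted games are $k$-trade robust for all $k$. Every $2$-trade robust game is \emph{complete}, that is, its types are totally ordered by desirability~\cite[Proposition~3.2.6]{TZ99}. Thus all games counted in this paper are complete.

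Throughout, $t$ and $k$ are fixed, $n\to\infty$, and implied constants may depend on $t$ and $k$. We write $\|\cdot\|$ for the maximum norm.

\begin{lemma}\label{L:wg}
$wg(n,t)=O(n^{t^2+t-1})$.
\end{lemma}

\begin{proof}
There are at most $n^{t-1}$ vectors $\nn$, and each box has $M\le(n+1)^t$ points. By averaging, a weighted game has weights that are constant on types. So its winning vectors are cut out of the box by a half-space. Half-spaces cut at most $2\sum_{i=0}^t\binom{M-1}{i}=O(n^{t^2})$ subsets out of $M$ points of $\RR^t$, see~\cite{Cov}.
\end{proof}

We need three results on lattice points. Vectors $h_1,\dots,h_m\in\ZZ^d$ form a \emph{primitive system} if they can be completed to a basis of $\ZZ^d$. For $m<d$, Elizalde and Woods proved that primitive systems have asymptotic density $1/(\zeta(d)\cdots\zeta(d-m+1))$ in large cubes whose distance from the origin is polynomial in the side length. We use the following consequence.

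\begin{theorem}[Theorem 1 in~\cite{EW}]\label{T:EW}
Let $1\le m<d$ and let $U$ be a nonempty bounded open subset of $(\RR^d)^m$. As $\nu\to\infty$, the set $\nu U$ contains $\Omega(\nu^{dm})$ primitive systems.
\end{theorem}

\begin{theorem}[Theorem 2 in~\cite{Pik}]\label{T:Pik}
Suppose that an $m$-dimensional simplex with vertices in $\ZZ^t$ has a lattice point in its relative interior. Then it has one whose barycentric coordinates are all at least $15^{-2^{m+1}}/8$.
\end{theorem}

\begin{theorem}[Onn~\cite{Onn}]\label{T:Onn}
Every set of $t(2^t-1)+3$ points of $\ZZ^t$ can be split into two parts whose convex hulls have a common point in $\ZZ^t$.
\end{theorem}

The last two theorems are needed only for the upper bounds.

\section{Simplices whose lattice points admit no short trades}

In Sections~3 to~6 a \emph{simplex} in $\RR^d$ is closed and $d$-dimensional. Its vertices need not be lattice points. A finite set $Z\subset\ZZ^d$ is a \emph{$B_k$-set} if, for each $j\le k$, two multisets of $j$ elements of $Z$ have the same sum only when they are equal.

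A simplex can be slightly enlarged so that it keeps the same lattice points and has them all in its interior. After that, a sufficiently small change of its defining inequalities preserves both properties. We refer to this as \emph{perturbing} the simplex.

Choi, Lam and Reznick~\cite{CLR} constructed polytopes in $\RR^d$ whose $2^d$ lattice points form a $B_2$-set. They place a polytope and a unimodular image of it on two adjacent lattice hyperplanes. We use their idea, but each facet will cost us one type of players, so we have to end up with a simplex. The next lemma shows that this is possible when the two layers have parallel corners.

\begin{lemma}\label{L:stack}
Let $\xi_1,\dots,\xi_d$ be independent linear forms on $\RR^d$ and let $C=\{z:\xi_i(z)\ge0\text{ for all }i\}$. For $j=0,1$ let
\[
\Delta_j=p_j+\{z\in C:\alpha_j(z)\le1\},
\]
where $p_j\in\RR^d$ and $\alpha_j$ is a linear form that is positive on $C\setminus\{0\}$. Then some simplex in $\RR^{d+1}$ has as its set of lattice points
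\[
\bigl((\Delta_0\cap\ZZ^d)\times\{0\}\bigr)\cup\bigl((\Delta_1\cap\ZZ^d)\times\{1\}\bigr).
\]
\end{lemma}

\begin{proof}
For $(y,u)\in\RR^d\times\RR$ put $z=y-(1-u)p_0-up_1$. For a large $R>1$ consider the conditions
\[
z\in C,\qquad \alpha_0(z)\le1+Ru,\qquad \alpha_1(z)\le1+R(1-u).
\]
They imply $-1/R\le u\le1+1/R$. They define a bounded set with nonempty interior by $d+2$ inequalities, so this set is a simplex. Its lattice points have $u=0$ or $u=1$. If $R$ is large, the last inequality is redundant for $u=0$, so that this section is $\Delta_0$. In the same way the section $u=1$ is $\Delta_1$.
\end{proof}

To move a simplex while keeping the directions at one corner, we multiply by a unit of a number field.

\begin{lemma}\label{L:double}
Let $d\ge2$. Suppose that the lattice points of a simplex in $\RR^d$ form a $B_k$-set of size $s$ that affinely spans $\RR^d$. Then the lattice points of some simplex in $\RR^{d+1}$ form a $B_k$-set of size $2s$ that affinely spans $\RR^{d+1}$.
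\end{lemma}

\begin{proof}
Write the given simplex as $\Delta_0=p+\{z\in C:\alpha(z)\le1\}$, where $C$ is defined by forms $\xi_1,\dots,\xi_d$ as above. Let $Z=\Delta_0\cap\ZZ^d$. Take a totally real number field $K$ of degree $d$, with embeddings $\sigma_1,\dots,\sigma_d$. The image of $K$ under $(\sigma_1,\dots,\sigma_d)$ is dense in $\RR^d$. After perturbing $\Delta_0$ we may therefore assume that
\[
\xi_i(y)=\sigma_i(\theta_1)y_1+\dots+\sigma_i(\theta_d)y_d\qquad(1\le i\le d)
\]
for some $\theta_1,\dots,\theta_d\in K$. These numbers are independent over $\mathbb Q$ because the forms $\xi_i$ are independent.

The multipliers of the module $\ZZ\theta_1+\dots+\ZZ\theta_d$ form an order of $K$. By Dirichlet's unit theorem for orders~\cite[Chapter~2]{BS}, its unit group has rank $d-1\ge1$. Let $\eta$ be a unit of infinite order, and let $A\in GL_d(\ZZ)$ be the matrix of multiplication by $\eta^2$ in the basis $\theta_1,\dots,\theta_d$. Then $\xi_i(Ay)=\sigma_i(\eta)^2\xi_i(y)$, so $AC=C$. Moreover, for each nonzero $y\in\ZZ^d$ the vectors $A^my$, $m\ge0$, are pairwise distinct.

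Let $D$ be the set of all differences between two sums of $j$ elements of $Z$, for $0\le j\le k$. It is finite and $D=-D$. Choose $m$ so large that $A^my\notin D$ for every nonzero $y\in D$. Since $A^mC=C$, Lemma~\ref{L:stack} applies to $\Delta_0$ and $\Delta_1=A^m\Delta_0$. It gives a simplex with lattice points $(Z\times\{0\})\cup(A^mZ\times\{1\})$, and these affinely span $\RR^{d+1}$.

Take two multisets of $j\le k$ of these points with equal sums. By the last coordinate, they have the same number of points in the upper layer, and hence also in the lower layer. The other coordinates give $y^0+A^my^1=0$, where $y^0,y^1\in D$ come from the two layers. By the choice of $m$ we get $y^1=y^0=0$. As $Z$ is a $B_k$-set, the multisets agree in each layer.
\end{proof}

Put $s_2(d)=2^d$, and $s_k(d)=3\cdot2^{d-2}$ for $k\ge3$.

\begin{corollary}\label{C:simplex}
For all $d,k\ge2$ there is a simplex in $\RR^d$ whose lattice points form a $B_k$-set of size $s_k(d)$ that affinely spans $\RR^d$.
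\end{corollary}

\begin{proof}
The triangle with vertices $0,e_1,e_2$ has no other lattice points, and its vertices form a $B_k$-set for every $k$. The triangle with vertices $e_1,e_2,-e_1-e_2$ has the single further lattice point $0$, and the ten sums of two of these four points are distinct. Now apply Lemma~\ref{L:double} $d-2$ times.
\end{proof}

For three and four types we will use simplices with exactly one relation.

\begin{lemma}\label{L:circuit}
Let $d=2$ and $q=3$, or let $d=3$ and $q\ge3$. There is a simplex in $\RR^d$ whose lattice points affinely span $\RR^d$ and split into sets $Z^+$ and $Z^-$ with the following properties. A sum of $j$ points of $Z^+$ can equal a sum of $j$ points of $Z^-$ only if $q$ divides $j$. For $j=q$ there is such an equation, and it involves all the points.
\end{lemma}

\begin{proof}
For $d=2$ take the second triangle above and the relation $e_1+e_2+(-e_1-e_2)=0+0+0$.

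For $d=3$ put $b=q-1\ge2$ and $C=\{y\in\RR^2:y_2\ge0,\ by_1-y_2\ge0\}$. The triangle $\{y\in C:3y_1+2y_2\le5\}$ has the lattice points $(0,0)$, $(1,0)$ and $(1,1)$. The triangle $\{y\in C:y_2+(b+1)(by_1-y_2)\le b\}$ has the lattice points $(0,0)$ and $(1,b)$. Lemma~\ref{L:stack} gives a tetrahedron with five lattice points, which satisfy
\[
(0,0,0)+(b-1)\,(1,0,0)+(1,b,1)=b\,(1,1,0)+(0,0,1).
\]

In both cases we have $d+2$ points that affinely span $\RR^d$, so their affine relations form a one-dimensional space. The given relation has a coefficient $1$, so every integer affine relation is an integer multiple of it. Let $Z^+$ and $Z^-$ consist of the points on its left and right sides.
\end{proof}

\section{Placing a simplex among the coalition types}

Let $t=d+1$. Let $\Delta\subset\RR^d$ be a simplex whose set $Z$ of lattice points is nonempty and lies in its interior. The barycentric coordinates $\beta=(\beta_1,\dots,\beta_t)$ of $\Delta$ map $\RR^d$ onto the hyperplane $x_1+\dots+x_t=1$. They map $\Delta$ onto the nonnegative part of this hyperplane. We call two affine maps \emph{$\varepsilon$-close} if their coefficients, constant terms included, differ by less than $\varepsilon$.

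\begin{lemma}\label{L:embed}
There are $\delta\in(0,\frac12)$ and $\varepsilon>0$, depending only on $\Delta$, such that the following holds. If $\nu>0$, $\Phi:\RR^d\to\RR^t$ is affine and $\Phi/\nu$ is $\varepsilon$-close to $\beta$, then:
\begin{enumerate}
\item[(i)] $\Phi$ is a bijection onto a hyperplane $w\cdot x=\nu$ with all $w_i>\frac12$;
\item[(ii)] if $y\in\ZZ^d$ and $\Phi_i(y)\ge-\delta\nu$ for all $i$, then $y\in Z$;
\item[(iii)] $2\delta\nu<\Phi_i(y)<\nu$ for all $y\in Z$ and all $i$;
\item[(iv)] $\|\Phi(y)-\Phi(y')\|>2\delta\nu$ for distinct $y,y'\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may take $\nu=1$. Choose $\delta$ so small that (iii) and (iv) hold for $\Phi=\beta$, and that the simplex $\{y:\beta_i(y)\ge-2\delta\text{ for all }i\}$ has no lattice points outside $Z$. For small $\varepsilon$ this simplex contains $\{y:\Phi_i(y)\ge-\delta\text{ for all }i\}$, which gives (ii). Conditions (i), (iii) and (iv) are open and hold for $\beta$.
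\end{proof}

The next lemma provides many changes of coordinates in the lattice.

\begin{lemma}\label{L:unimod}
Let $d\ge2$ and $\varepsilon>0$. Let $\gamma:\RR^d\to\RR^d$ be an affine map that does not depend on the last coordinate. As $\nu\to\infty$, there are $\Omega(\nu^{d^2})$ affine bijections $\Psi$ of $\ZZ^d$ such that $\Psi/\nu$ is $\varepsilon$-close to $\gamma$.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_{d-1},0$ be the columns of the linear part of $\gamma$. Put $c=\varepsilon+\max_i\|c_i\|$ and fix an integer $R>4dc/\varepsilon$. By Theorem~\ref{T:EW} there are $\Omega(\nu^{d(d-1)})$ primitive systems $h_1,\dots,h_{d-1}$ with $\|Rh_i/\nu-c_i\|<\varepsilon/2$ for all $i$.

Complete such a system to a basis of $\ZZ^d$ by a vector $h_d$. The Euclidean distance from $h_d$ to the span of the others is at most $1$, because their Gram determinant is a positive integer. After subtracting integer multiples of the others from $h_d$, we have $\|h_d\|\le1+\sum_{i<d}\|h_i\|$. Thus, for large $\nu$,
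\[
\|h_i\|\le1+dc\nu/R<\varepsilon\nu/2\qquad(1\le i\le d).
\]
Define $g_i=Rh_i+h_{i+1}$ for $i<d$, and $g_d=h_1$. Then $\|g_i/\nu-c_i\|<\varepsilon$ for $i<d$, and $\|g_d/\nu\|<\varepsilon$. From $g_1,\dots,g_d$ we recover $h_1,h_2,\dots,h_d$ in turn as integer combinations. So the $g_i$ form a basis of $\ZZ^d$, and different primitive systems give different bases. Take the $g_i$ as the columns of the linear part of $\Psi$. There are $\Omega(\nu^d)$ choices for its constant term.
\end{proof}

In the next two sections we put $\nu=n/(3t)$. We call $\nn$ \emph{admissible} if its entries add up to $n$ and are all at least $2\nu$. There are $\Omega(n^{t-1})$ admissible vectors.

\section{Cases in which almost no trade robust game is weighted}

The construction starts from a weighted game in which the first two types have nearly the same weight. Exchanging a player of one of these types for a player of the other then matters only on a few lines of the box, one for each lattice point of a simplex. We give each of these lines a quota of its own. If the lattice points form a $B_k$-set, no trade of length at most $k$ can compare the quotas.

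\begin{theorem}\label{T:main}
For fixed $t\ge3$ and $k\ge2$ we have
\[
tr_k(n,t)=\Omega\bigl(n^{t^2-t+3\cdot2^{t-3}}\bigr)
\qquad\text{and}\qquad
tr_2(n,t)=\Omega\bigl(n^{t^2-t+2^{t-1}}\bigr).
\]
\end{theorem}

\begin{proof}
Put $d=t-1$ and $s=s_k(d)$. We prove $tr_k(n,t)=\Omega(n^{t^2-t+s})$, which gives both bounds. Let $\Delta$ be the simplex of Corollary~\ref{C:simplex} and $Z$ its set of lattice points. After perturbing, $\Delta$ has rational vertices and $Z$ lies in its interior. After a unimodular change of coordinates, the edge between its first two vertices is parallel to $e_d$. Define
\[
\pi(x)=(x_1+x_2,x_3,\dots,x_t).
\]
Then $\gamma=\pi\circ\beta$ is constant along that edge, so it does not depend on the last coordinate. Take $\delta$ and $\varepsilon$ from Lemma~\ref{L:embed}, put $\mu=\delta\nu/(2k)$, and let $n$ be large.

\medskip\noindent\emph{Coordinates on the box.}
Choose an admissible $\nn$ and a map $\Psi$ as in Lemma~\ref{L:unimod}. Set
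\[
\Phi(y)=\bigl(\nu\beta_1(y),\ \Psi_1(y)-\nu\beta_1(y),\ \Psi_2(y),\dots,\Psi_d(y)\bigr).
\]
Then $\pi\circ\Phi=\Psi$, and $\Phi/\nu$ is $\varepsilon$-close to $\beta$. So properties (i)--(iv) of Lemma~\ref{L:embed} hold.

For $x\in\RR^t$ let $Y(x)=\Psi^{-1}(\pi(x))$. This is an affine map that takes $\ZZ^t$ onto $\ZZ^d$. We say that $x$ \emph{lies over} $Y(x)$. The kernel of $\pi$ is spanned by $v=\pm(e_1-e_2)$. Hence there is an affine function $\ell$ with
\begin{equation}\label{E:coord}
x=\Phi(Y(x))+\ell(x)\,v .
\end{equation}
By (i) we have $w\cdot x-\nu=\ell(x)\,(w\cdot v)$ for all $x$, so $w\cdot v\ne0$. Choose the sign of $v$ so that $w\cdot v>0$. Then $\ell$ is strictly increasing in every coordinate. The lattice points over a given $y\in\ZZ^d$ form a progression with difference $v$, and $\ell(x+v)=\ell(x)+1$.

We record two consequences of (\ref{E:coord}). Points of the box are nonnegative, so (ii) gives
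\begin{equation}\label{E:slab}
x\in\Lambda(\nn),\quad|\ell(x)|\le\delta\nu\quad\Longrightarrow\quad Y(x)\in Z.
\end{equation}
Together with (iv) and $2\delta\nu-2\mu>1$, this gives for $x,x'\in\Lambda(\nn)$
\begin{equation}\label{E:far}
|\ell(x)|\le\mu,\quad|\ell(x')|\le\mu,\quad Y(x)\ne Y(x')\quad\Longrightarrow\quad\|x-x'\|>1.
\end{equation}

\medskip\noindent\emph{The games.}
For each $y\in Z$ choose a lattice point $a^y$ over $y$ with $|\ell(a^y)|\le\mu$. There are at least $\lfloor2\mu\rfloor^s=\Omega(n^s)$ ways to do so. By (iii) and (\ref{E:coord}), the coordinates of $a^y$ lie between $\delta\nu$ and $3\nu/2$. So all lattice points within distance $2$ of $a^y$ belong to the box.

Put $\varphi(y)=\ell(a^y)$ for $y\in Z$, and $\varphi(y)=0$ otherwise. Declare that
\[
x\in\Lambda(\nn)\text{ wins}\quad\Longleftrightarrow\quad\ell(x)\ge\varphi(Y(x)).
\]
Winning vectors have $\ell\ge-\mu$ and losing vectors have $\ell<\mu$. Both kinds occur, as $a^y$ wins and $a^y-v$ loses.

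Suppose that $x$ wins and $x+e_i$ loses. Then $-\mu\le\ell(x)<\ell(x+e_i)<\mu$. Since $\pi(e_i)\ne0$, the two vectors lie over different points, which contradicts (\ref{E:far}). So the partition is monotone and defines a simple game.

\medskip\noindent\emph{Trade robustness.}
Suppose that $x^1+\dots+x^j=z^1+\dots+z^j$ is a trade with $j\le k$. Since $\ell$ and $Y$ are affine,
\begin{equation}\label{E:sums}
\sum_i\ell(x^i)=\sum_i\ell(z^i)\qquad\text{and}\qquad\sum_iY(x^i)=\sum_iY(z^i).
\end{equation}
We have $\ell(x^i)\ge-\mu$ and $\ell(z^i)<\mu$ for all $i$. So the first equation shows that all $2j$ values of $\ell$ have absolute value at most $(2j-1)\mu<\delta\nu$. By (\ref{E:slab}), all vectors of the trade lie over $Z$. As $Z$ is a $B_k$-set, the second equation shows that the $Y(x^i)$ are a permutation of the $Y(z^i)$. Therefore
\[
\sum_i\ell(x^i)\ \ge\ \sum_i\varphi(Y(x^i))\ =\ \sum_i\varphi(Y(z^i))\ >\ \sum_i\ell(z^i),
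\]
contrary to (\ref{E:sums}).

\medskip\noindent\emph{The number of types.}
Call $x$ a \emph{cut point} if $x$ and $x-v$ are in the box, $x$ wins and $x-v$ loses. A cut point satisfies $\varphi(Y(x))\le\ell(x)<\varphi(Y(x))+1$. Since $\mu+1\le\delta\nu$, it lies over $Z$ by (\ref{E:slab}). Hence the cut points are exactly the $s$ points $a^y$.

If the players of two classes $i\ne j$ were equivalent, then $a^y+e_i-e_j$ would be a cut point too. It would equal $a^{y'}$ for some $y'\ne y$, contradicting (\ref{E:far}). So the game has exactly $t$ types.

\medskip\noindent\emph{Counting.}
The labelled game and the sign of $v$ determine the set of cut points. This set can be indexed by $Z$ in $s!$ ways. The indexed points determine $\Psi$, because $\Psi(y)=\pi(a^y)$ and $Z$ affinely spans $\RR^d$. So each labelled game arises from at most $2\,s!$ choices of $\Psi$ and $(a^y)_{y\in Z}$. The number of games obtained is therefore
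\[
\Omega\bigl(n^{t-1}\cdot n^{d^2}\cdot n^s\bigr)=\Omega\bigl(n^{t^2-t+s}\bigr).\qedhere
\]
\end{proof}

Let $\rho_k(n,t)=wg(n,t)/tr_k(n,t)$ be the proportion of weighted games among the $k$-trade robust ones. Lemma~\ref{L:wg} and Theorem~\ref{T:main} give the following.

\begin{corollary}\label{C:zero}
For fixed $t\ge3$ and $k\ge2$,
\[
\rho_k(n,t)=O\bigl(n^{2t-1-3\cdot2^{t-3}}\bigr)\qquad\text{and}\qquad\rho_2(n,t)=O\bigl(n^{2t-1-2^{t-1}}\bigr).
\]
In particular $\rho_2(n,4)=O(n^{-1})$, and $\rho_k(n,t)=O(n^{-3})$ for all $t\ge5$ and $k\ge2$.
\end{corollary}

Invariant trade robustness~\cite{FM,FFK} forbids only the trades whose winning coalitions are shift-minimal. Every $k$-trade robust game is thus $k$-invariant trade robust. So Corollary~\ref{C:zero} also bounds the proportion of weighted games among the $k$-invariant trade robust complete games.

\section{Three and four types of players}

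The committee of the introduction was obtained by breaking the ties of a weighted rule. This is a classical way to build non-weighted games, see~\cite{TZ95} and~\cite[Lemma~2.1]{Han}. Its four tied vectors also occur in~\cite[Example~4.7]{KNT}. We now show that there are enough hyperplanes with such a pattern of ties to match the bound of Lemma~\ref{L:wg}.

\begin{theorem}\label{T:small}
Let $t=3$ and $k=2$, or let $t=4$ and $k\ge2$ be fixed. Then $\Omega(n^{t^2+t-1})$ games with $n$ players and $t$ types are $k$-trade robust but not $(k+1)$-trade robust. In particular, $\limsup_{n\to\infty}\rho_k(n,t)<1$.
\end{theorem}

\begin{proof}
Put $d=t-1$ and $q=k+1$. Take the simplex of Lemma~\ref{L:circuit}, perturbed so that $Z=Z^+\cup Z^-$ lies in its interior. Take $\delta$ and $\varepsilon$ from Lemma~\ref{L:embed}, and let $n$ be large.

Consider the affine maps $\Phi:\RR^d\to\RR^t$ with integer coefficients such that $\Phi/\nu$ is $\varepsilon$-close to $\beta$ and the columns of the linear part form a primitive system. By Theorem~\ref{T:EW} there are $\Omega(\nu^{td}\cdot\nu^t)=\Omega(n^{t^2})$ of them. Choose one, and choose an admissible $\nn$.

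By primitivity, $\Phi(\ZZ^d)$ is the set of all lattice points on the hyperplane $H=\{x:w\cdot x=\nu\}$ given by (i). So (ii) and (iii) yield $H\cap\Lambda(\nn)=\Phi(Z)$. Let $x\in\Lambda(\nn)$ win if $w\cdot x>\nu$ or $x\in\Phi(Z^+)$. Since all $w_i>\frac12$, this partition is monotone, $0$ loses and $\nn$ wins.

Winning vectors have $w\cdot x\ge\nu$ and losing vectors have $w\cdot x\le\nu$. So every trade lies in $H$, and is the image under $\Phi$ of an equation between sums of points of $Z^+$ and of $Z^-$. By Lemma~\ref{L:circuit} the shortest trade has length $k+1$, and the vectors that occur in trades are exactly those of $\Phi(Z)$.

Let $x\in\Phi(Z^+)$ and $i\ne j$. The two vectors $x\pm(e_i-e_j)$ are in the box by (iii). They are not in $\Phi(Z)$ by (iv), so they are not on $H$. One of them lies below $H$ and loses. Hence the game has exactly $t$ types.

The labelled game determines the set $\Phi(Z)$, so it arises from at most $|Z|!$ maps $\Phi$. With the $\Omega(n^{t-1})$ choices of $\nn$ we obtain $\Omega(n^{t^2+t-1})$ games. None of them is weighted, so the last assertion follows from Lemma~\ref{L:wg}.
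\end{proof}

For $t=3$ this raises the cubic lower bound of~\cite[Section~8]{FFK} to $\Omega(n^{11})$. The small numbers in~\cite[Section~7]{FFK} therefore do not indicate a lower order of growth than that of the weighted games. In those data, the ratio of exceptions to weighted games rises steadily from $0.8\cdot10^{-4}$ at $n=11$ to $2.7\cdot10^{-4}$ at $n=17$.

\section{Upper bounds}

We now show that, for large $k$, the exponent in Theorem~\ref{T:main} is optimal up to a factor $O(t^2)$. The partitions in this section need not be monotone. Put
\[
Q=16\cdot15^{2^{t+1}}\qquad\text{and}\qquad k_0(t)=Q^{t+1}.
\]
The first lemma moves from one interior lattice point of a simplex to another by simultaneous approximation, as in~\cite{Hen,Pik}.

\begin{lemma}\label{L:convex}
Let $(W,L)$ be a $k_0(t)$-trade robust partition of a box in $\ZZ^t$. Then every lattice point of the convex hull of $W$ lies in $W$, and likewise for $L$.
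\end{lemma}

\begin{proof}
By symmetry it suffices to treat $W$. If the claim fails, some simplex with vertices in $W$, of any dimension, contains a point of $L$. Choose such a simplex $S$ with as few lattice points as possible. Let $x^0,\dots,x^m$ be its vertices, where $1\le m\le t$. By minimality, the points of $L$ in $S$ lie in its relative interior.

Every lattice point of $S$ other than a vertex lies in $L$. Otherwise we could subdivide $S$ at a point of $W$ into simplices with fewer lattice points, and one of them would contain a point of $L$.

By Theorem~\ref{T:Pik}, $S$ contains a lattice point $p=\sum_i\lambda_ix^i$ with all barycentric coordinates $\lambda_i\ge2/Q$. By Dirichlet's approximation theorem there are integers $1\le j\le Q^{t+1}$ and $b_0,\dots,b_m$ with $|j\lambda_i-b_i|\le1/Q$ for all $i$. The $b_i$ are positive. Their sum is $j$, since $(t+1)/Q<1$. The lattice point
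\[
p'=\sum_ib_ix^i-(j-1)p
\]
has barycentric coordinates $\lambda_i+b_i-j\lambda_i>0$. So both $p$ and $p'$ lie in $L$, and $\sum_ib_ix^i=(j-1)p+p'$ is a trade of length $j\le k_0(t)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{L:vc}
A box in $\ZZ^t$ with $M$ points has at most $(M+1)^{t(2^t-1)+2}$ partitions that are $k_0(t)$-trade robust.
\end{lemma}

\begin{proof}
Let $X$ be a set of $t(2^t-1)+3$ points of the box, and split it into $X_1$ and $X_2$ as in Theorem~\ref{T:Onn}. If one of our partitions had $W\cap X=X_1$, then by Lemma~\ref{L:convex} some lattice point would lie in both $W$ and $L$. So the family of the sets $W$ has VC dimension at most $D=t(2^t-1)+2$. By the Sauer--Shelah lemma~\cite{Sau} it has at most $\sum_{i\le D}\binom Mi\le(M+1)^D$ members.
\end{proof}

The next lemma reduces the case $k=2$ to the case of large $k$.

\begin{lemma}\label{L:coset}
A $2$-trade robust partition of a box in $\ZZ^t$ has no trade of length at most $k$ whose vectors are all congruent modulo $k!$.
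\end{lemma}

\begin{proof}
Let $u$ be a primitive vector. We cannot have both a step from $x\in W$ to $x+u\in L$ and a step from $x'\in L$ to $x'+u\in W$, since $x+(x'+u)=(x+u)+x'$ would be a trade. So every lattice point on a segment between two points of $W$ lies in $W$, and likewise for $L$.

Let $x^1,\dots,x^j\in W$ be congruent modulo $k!$, with $j\le k$. The averages $m^i=(x^1+\dots+x^i)/i$ are lattice points, and $m^i$ lies on the segment between $m^{i-1}$ and $x^i$. By induction $m^j\in W$. The same argument applies to $L$, so the two sides of such a trade would have different averages.
\end{proof}

\begin{theorem}\label{T:upper}
Fix $t\ge3$. If $k\ge k_0(t)$, then $tr_k(n,t)=O(n^{t^22^t})$. For every $k\ge2$, $tr_k(n,t)$ is bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
There are at most $n^{t-1}$ boxes $\Lambda(\nn)$, each with at most $(n+1)^t$ points. For $k\ge k_0(t)$, Lemma~\ref{L:vc} gives a bound with exponent
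\[
t-1+t\bigl(t(2^t-1)+2\bigr)=t^22^t-t^2+3t-1<t^22^t.
\]
For the second assertion, split the box into its at most $(k_0(t)!)^t$ residue classes modulo $k_0(t)!$. Each class is an affine copy of a box. By Lemma~\ref{L:coset}, a $2$-trade robust partition restricts to a $k_0(t)$-trade robust partition of each class. By Lemma~\ref{L:vc} there are polynomially many possibilities for each class, and the number of classes is bounded independently of $n$.
\end{proof}

Let $e_k(t)=\limsup_{n\to\infty}\log tr_k(n,t)/\log n$. Theorems~\ref{T:main} and~\ref{T:upper} combine as follows.

\begin{corollary}\label{C:exp}
For $t\ge3$ and $k\ge k_0(t)$ we have $\frac38\,2^t+t^2-t\le e_k(t)\le t^22^t$.
\end{corollary}

\section{Open problems}

Table~\ref{Tab} summarizes the results on the proportion $\rho_k(n,t)$.

\begin{table}[htp]
\caption{The proportion of weighted games among the $k$-trade robust games with $t$ types, as $n\to\infty$. The column $t\le2$ is from~\cite{FFK}. The case marked ? is not treated here; it is asked in~\cite{FFK} whether the proportion is always $1$ in that case.}\label{Tab}
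\centering
\vskip0.2cm
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $t\le2$ & $t=3$ & $t=4$ & $t\ge5$\\ \hline
$k=2$ & $1$ & $\limsup<1$ & $O(n^{-1})$ & $O(n^{-7})$\\
$k\ge3$ & $1$ & ? & $\limsup<1$ & $O(n^{-3})$\\ \hline
\end{tabular}
\end{table}

In two cells we have shown that the proportion stays away from $1$, but we have not decided whether it stays away from $0$.

\begin{question}
Is $tr_2(n,3)=O(n^{11})$? Is there a $k$ with $tr_k(n,4)=O(n^{19})$?
\end{question}

The bounds of Corollary~\ref{C:exp} differ by a factor of order $t^2$. For small $k$, our upper bound on the exponent is much weaker.

\begin{question}
Is $e_k(t)=O(2^t)$ when $k$ is large in terms of $t$? Does this hold even for $k=2$?
\end{question}

Our constants depend on $k$, and for a given $n$ all sufficiently long trade tests are conclusive.

\begin{question}
For fixed $t\ge5$, how fast must $k$ grow with $n$ so that $\rho_k(n,t)$ tends to $1$?
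\end{question}

\section{Conclusion}

For two types of players, trades of length two characterize the weighted games. For three types they already miss a positive proportion of the games that pass the test, and from four types on almost all games that pass it are non-weighted. From five types on, the same is true for every fixed length of trades. With $t$ fixed, the $k$-trade robust games still form a family of polynomial size for each $k\ge2$. However, its degree is at least exponential in $t$, whereas for weighted games it is at most $t^2+t-1$.

\end{document}
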